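# How Degenerate Is an Intersection of Balls Minus a Union of Balls in Three Dimensions? The Exponent 3/2 for Data of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing a union of balls from an intersection of balls in $\mathbb R^3$ leaves a region that may have quadratically many corners. The Voronoi-like polyhedra used to test its emptiness come from the facets of a single 4-polytope. For $m$ balls whose centres and squared radii are $L$-bit rationals, we prove that all corners lie on at most $m^{3/2}2^{O(L^{4/5})}$ pairwise intersections of the spheres. The same bound holds for the number of degenerate vertices of a 4-polytope with $m$ facets and $L$-bit integer coefficients. If the polytope is simple, it also holds for the number of 2-faces that are not quadrilaterals. For data of polynomial size, that is $L=O(\log m)$, the bound is $m^{3/2+o(1)}$, and the exponent $3/2$ is optimal in all three statements. Under this restriction on the data, we thus obtain the exact exponent in two extremal problems raised by Erickson and by Ziegler. The proof is an induction on volume whose main case is the multilinear Kakeya inequality.

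**Keywords:** ball covering problem, Voronoi-like polyhedron, degenerate vertex, 4-polytope, multilinear Kakeya inequality.

**MS classification:** 52B05, 52C17, 52C45, 68U05.

## 1 Introduction

### 1.1 Problem description

Let $\mathcal I$ be the intersection of $p\ge1$ open balls of $\mathbb R^3$ and let $\mathcal U$ be the union of $q$ closed balls. Put $m=p+q$. Runge [15] decides whether $\mathcal I\subset\mathcal U$ by attaching a convex polyhedron to each ball of the union and enumerating its vertices. His complexity statement assumes that these polyhedra are non-degenerate.

We ask how much degeneracy is possible, and how the boundary of $\mathcal I\setminus\mathcal U$ is organized when it is large. A *corner* is a point of the closure of $\mathcal I\setminus\mathcal U$ that lies on three of the spheres, with non-collinear centres. Corners can be quadratically many, since a union of $m$ balls can enclose that many voids [7].

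Both questions concern the 4-polytope obtained by lifting the balls. A vertex of a 4-polytope is *degenerate* if it lies on at least five facets. The polytope is *simple* if it has no such vertex.

### 1.2 Proposed solution

For $L\ge1$, write
$$W(m,L)=m^{3/2}\,2^{CL^{4/5}},$$
where $C$ is a sufficiently large absolute constant. Logarithms are natural.

**Theorem 1.1.** *Suppose that the coordinates of the centres and the squared radii are rationals with numerators and denominators at most $2^L$ in absolute value. There are at most $W(m,L)$ pairs of distinct spheres such that every corner lies on both spheres of some pair.*

**Theorem 1.2.** *Let $P$ be a 4-polytope with $m$ facets, defined by inequalities with integer coefficients at most $2^L$ in absolute value.*

1. *There are at most $W(m,L)$ pairs of facets such that every edge lies on both facets of some pair.*
2. *$P$ has at most $W(m,L)$ degenerate vertices.*
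3. *If $P$ is simple, at most $W(m,L)$ of its 2-faces are not quadrilaterals.*

**Theorem 1.3.** *For each of these four bounds and every large $m$, there is an instance with at most $m$ balls or facets and with $L=O(\log m)$ in which the quantity bounded is $\Omega(m^{3/2})$.*

By polarity, a 4-polytope with $m$ vertices having $L$-bit integer coordinates has at most $W(m,L)$ facets that are not simplices. Lifting to the paraboloid gives the same bound for the non-tetrahedral Delaunay cells of $m$ points of $\mathbb R^3$ with $L$-bit integer coordinates.

We have $W(m,L)=m^{3/2+o(1)}$ whenever $L=o((\log m)^{5/4})$. We do not prove such a bound for coordinates of arbitrary size, and we make no claim about running times.

All the upper bounds follow from one inequality, Theorem 2.1. It counts points that lie on three supporting hyperplanes, when no pair of hyperplanes is used twice.

### 1.3 Outline

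Section 2 reduces Theorems 1.1 and 1.2 to this inequality, and Section 3 proves it. Section 4 gives the examples of Theorem 1.3.

### 1.4 Motivation

Sets of the form $\mathcal I\setminus\mathcal U$ are the parameter regions maintained by functional pruning in Gaussian changepoint detection [14, 15]. Dimension three corresponds to three simultaneous series. It is the first dimension in which these regions can have superlinearly many corners. Theorem 1.1 shows that, for data of polynomial size, far fewer than $m^2$ circles carry them all.

### 1.5 Bibliographical review

The upper bound theorem [12] gives $O(m^2)$ for every quantity above, and we know of no better published upper bound.

Erickson conjectured, in connection with lower bounds for convex hull algorithms [8], that a 4-polytope with $m$ vertices cannot have $\Omega(m^2)$ non-simplicial facets. Ziegler asked whether a simple 4-polytope can have superlinearly many non-quadrilateral 2-faces. Both questions are discussed by Nevo, Santos and Wilson [13], which is the closest earlier work. They obtain $\Omega(m^{3/2})$ for both quantities by cutting Aztec diamonds out of a grid. Our examples are a dual variant of theirs with explicit small coefficients. They also construct polyhedral 3-spheres with $\Omega(m^2)$ non-simplicial facets, so topology alone cannot give our upper bounds.

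Two other results are related. Erickson [9] bounds the total size of a three-dimensional Delaunay triangulation by the cube of the spread of the points. Allen, Barba, Iacono and Langerman [2] find the exponent $3/2$ for the total number of structural changes in an incremental planar Voronoi diagram.

We borrow the following tools. The lifting is the usual one for power diagrams [3]. The multilinear Kakeya inequality is due to Bennett, Carbery and Tao [5], and we use Guth's endpoint form [10]. Alternating a transversal case with rescaling of the degenerate cases follows Bourgain and Guth [6]. The cells of Lemma 3.2 are a version of Macbeath regions and Hilbert-metric nets [1, 4].

## 2 Reduction to a counting problem

### 2.1 Linear constraints

Lift $x\in\mathbb R^3$ to $(x,|x|^2)\in\mathbb R^4$, and call the last coordinate $w$. The sphere with centre $c$ and radius $R$ corresponds to the hyperplane
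$$w=2c\cdot x+R^2-|c|^2 .$$
Points inside the ball lift to points below this hyperplane. Let $\Pi$ be the closed polyhedron lying below the hyperplanes of the $p$ open balls and above those of the $q$ closed balls. Then $x\in\mathcal I\setminus\mathcal U$ exactly when its lift satisfies all these inequalities strictly.

The polyhedron that [15] attaches to a closed ball is the projection of the section of $\Pi$ by the hyperplane of that ball. The only difference is that [15] omits the constraints coming from spheres that miss the given one.

*Proof of Theorem 1.1 from Theorem 1.2.* Assume $\mathcal I\setminus\mathcal U\neq\emptyset$. Intersect $\Pi$ with a box of size $2^{O(L)}$ whose interior contains the lift of $\overline{\mathcal I}$. This gives a 4-polytope with at most $m+8$ facets and coefficients of $O(L)$ bits.

The lift of a corner lies on three supporting hyperplanes with independent normals, hence on an edge. No facet of the box contains this lift. So the pair of facets that Theorem 1.2(1) provides for this edge comes from two spheres through the corner. ∎

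### 2.2 Webs

A *web* consists of a finite set $S\subset\mathbb R^4$ in convex position and three disjoint sets $A_1,A_2,A_3$ of hyperplanes, each leaving $S$ in a closed half-space. We call these hyperplanes *letters*, and the index $i$ is their *colour*. Every point of $S$ has a *label* $(a,b,c)\in A_1\times A_2\times A_3$ of letters passing through it. We require:

- **(W1)** The labels of two different points have at most one letter in common.
- **(W2)** Three distinct letters have at most two points of $S$ in common.

Every subset $S'$ of a web is a web. Let $A_i(S')$ be the set of letters of colour $i$ that occur in its labels, and define its *weight*
$$\omega(S')=\big(|A_1(S')|\,|A_2(S')|\,|A_3(S')|\big)^{1/2}.$$

**Theorem 2.1.** *Let $S$ be a web that spans $\mathbb R^4$. Let $\Delta$ be the volume of its convex hull divided by the least nonzero volume of a simplex with vertices in $S$. Then*
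$$|S|\le 2^{O((1+\log\Delta)^{4/5})}\,\omega(S).$$
*If $S$ lies in a hyperplane, then $|S|\le6\,\omega(S)$.*

### 2.3 From webs to polytopes

We use two consequences of Euler's formula.

**Lemma 2.1.** *Mark $h$ of the 2-faces of a 3-polytope. At most $6h$ vertices lie on two or more marked faces. At most $3h$ faces share an edge with three or more marked faces.*

*Proof.* Join two marked faces through each vertex of the first kind. This gives a planar multigraph on $h$ nodes. Two faces share at most two vertices, so it has at most $6h$ edges.

Suppose that $n$ unmarked faces are of the second kind. Their adjacencies with the marked faces form a planar bipartite graph, so $3n\le2(n+h)$ and $n\le2h$. At most $h$ further faces of the second kind are marked. ∎

*Proof of Theorem 1.2 from Theorem 2.1.* Consider a family of vertices of $P$, or a family of edges of $P$, in which each member is labelled by three facets containing it. Call the family *linear* if no two labels share two facets. Let $W_0$ be the largest size of a linear family.

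Colour the facets at random with three colours. For some colouring, at least $2/9$ of the labels receive all three colours. The corresponding vertices, or edge midpoints, are in convex position. They satisfy (W2), because three facets meet in at most an edge. Cramer's rule gives $\Delta\le2^{O(L)}$. Hence
$$W_0\le m^{3/2}2^{O(L^{4/5})}.$$
By greedy selection, a labelled family in which every pair of facets occurs in at most $k$ labels has at most $3kW_0$ members. Below, $k$ is a large absolute constant.

(1) Label every edge and take a maximal linear subfamily. Its labels contain at most $3W_0$ pairs, and every label contains one of these pairs.

(2) Let $N$ be the number of degenerate vertices, and choose five facets at each. Call a pair of facets *heavy* if it is chosen at more than $k$ vertices. There are at most $10N/k$ heavy pairs, and each intersects in a 2-face.

Apply Lemma 2.1 in each facet, marking its heavy 2-faces. Only $O(N/k)\le N/2$ vertices have two chosen heavy pairs with a facet in common. At every other vertex the heavy pairs are disjoint, so three of the five facets contain no heavy pair. Using these triples as labels gives $N/2\le3kW_0$.

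(3) Let $N$ be the number of non-quadrilateral 2-faces. For each such face $a\cap b$, choose its three sides if it is a triangle, and five of its sides otherwise. A chosen side $a\cap b\cap x$ produces the pairs $\{a,x\}$ and $\{b,x\}$. Call a pair heavy if it is produced more than $k$ times. Again there are at most $10N/k$ heavy pairs.

Suppose that every chosen side of $a\cap b$ produces a heavy pair. Up to exchanging $a$ and $b$, one of the following holds inside the facet $a$:

- the face is a triangle with a vertex on two heavy faces;
- the face is adjacent to three heavy faces.

By Lemma 2.1, there are $O(N/k)\le N/2$ such faces.

Every other face has a side that produces no heavy pair. Among the labels $\{a,b,x\}$ of these sides, one per face, each pair occurs at most $k+1$ times. Therefore $N/2\le3(k+1)W_0$. ∎

## 3 Splitting a web

We cut a web into pieces whose convex hulls have much smaller volume, while the total weight grows only slightly. The process ends with webs that lie in a hyperplane.

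### 3.1 Flat webs

**Lemma 3.1.** *A web $S$ contained in a hyperplane satisfies $|S|\le6\,\omega(S)$.*

*Proof.* Let $K=\operatorname{conv}S$ and let $n$ be the number of letters occurring in labels. At most $2n$ points have in their label a letter containing at most two points of $S$. Every other letter contains three non-collinear points of $S$. If $\dim K\le2$, then (W2) allows only two such letters, so $|S|\le2n$.

Suppose $\dim K=3$. At most one letter contains $K$, and by (W1) it labels at most $n$ points. The remaining letters meet $K$ in 2-faces, and by (W2) each 2-face arises from at most two letters. So each point not yet counted lies on two of at most $n$ marked faces. Lemma 2.1 gives $|S|\le9n$.

Thus $|S|\le27\max_i|A_i(S)|$. By (W1), $|S|$ is also at most the product of the two smaller numbers $|A_i(S)|$. Multiplying these bounds gives $|S|^2\le27\,\omega(S)^2$. ∎

### 3.2 Two tools

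Call a convex body $K\subset\mathbb R^4$ *normalized* if $B(0,1)\subset K\subset B(0,4)$. By John's theorem, every convex body has a normalized affine image.

**Lemma 3.2.** *Let $K$ be normalized and $0<r<1/2$. There is a partition of $K$ into cells with the following properties.*

*(a) Let $\varphi$ be an affine function with unit gradient that is nonnegative on $K$. If $\varphi$ vanishes at a point of a cell, then $\varphi\le7r$ on that cell.*

*(b) For $R\ge1$, the points of $K$ within distance $Rr$ of any given line meet $O(R^8\log(1/r))$ cells.*

*Proof.* With $\varphi$ ranging over the functions in (a), define a metric on $K$ by
$$d(z,z')=\sup_\varphi\left|\log\frac{\varphi(z)+r}{\varphi(z')+r}\right|.$$
Choose a maximal set of *centres* at mutual distances at least $1$. Assign each point to a centre within distance $1$. The resulting cells have diameter at most $2$, which gives (a).

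We next bound the number of centres in the $d$-ball of radius $s$ about $z$. Consider the symmetric convex body
$$M=\{v:\ |\nabla\varphi\cdot v|\le\varphi(z)+r\ \text{ for all }\varphi\}.$$
The ball lies in $z+e^sM$. Two of its points whose difference belongs to $e^{-s}M$ are at distance at most $\log2<1$. Comparing volumes, the ball contains $O(e^{8s})$ centres.

Among the points in (b), choose $z_0,z_1$ with extreme projections on the line. Every point in (b) is within Euclidean distance $2Rr$ of the segment $[z_0,z_1]$, hence within $d$-distance $\log(1+2R)$ of it.

Write $z_t=(1-t)z_0+tz_1$. For $u\le1/4$, each $\varphi(z_t)$ varies by a factor of at most $2$ on $u\le t\le2u$. The part $t\le r$ has Euclidean length at most $8r$. The same holds at the other end. So the segment is covered by $O(\log(1/r))$ balls of bounded $d$-radius. The centres of the cells in (b) therefore lie in $O(\log(1/r))$ balls of radius $\log R+O(1)$, which proves (b). ∎

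The second tool is the endpoint multilinear Kakeya inequality [10]; see also [11] for this formulation. For $i=1,2,3$, let $\mathcal L_i$ be a finite family of lines in $\mathbb R^3$, with repetitions allowed, each making an angle at most $1/30$ with the $i$-th axis. Let $T_\ell$ be the indicator function of the unit neighbourhood of $\ell$. Then
$$\int_{\mathbb R^3}\prod_{i=1}^3\Big(\sum_{\ell\in\mathcal L_i}T_\ell\Big)^{1/2}=O\Big(\prod_{i=1}^3|\mathcal L_i|^{1/2}\Big).$$
For a cube $Q$ of a grid of mesh $s$, let $n_i(Q)$ count the lines of $\mathcal L_i$ within distance $O(s)$ of $Q$. Rescaling gives
$$\sum_Q\big(n_1(Q)\,n_2(Q)\,n_3(Q)\big)^{1/2}=O\Big(\prod_{i=1}^3|\mathcal L_i|^{1/2}\Big).\tag{3.1}$$

### 3.3 The splitting step

Fix $0<\delta\le1$ and a large absolute constant $C_0$. Put
$$D=\lceil C_0/\delta\rceil,\qquad\lambda=2^{-D},\qquad\sigma=\lambda^D,\qquad\kappa=\sigma^3,\qquad\theta=\kappa^D,\qquad\tau=\theta^D.$$
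In this subsection, implied constants are absolute and do not depend on $C_0$ or $\delta$.

Let $S$ be a web whose hull $K$ is normalized. We identify each letter with the affine function of unit gradient that vanishes on it and is nonnegative on $K$.

A subset of $S$ is *$(\gamma,M)$-split* if it can be partitioned into pieces, each lying in a slab of width $O(\gamma)$, whose weights sum to at most $M\omega(S)$.

**Proposition 3.1.** *There is a partition $S=S_0\cup\dots\cup S_5$ such that $|S_0|=O(\tau^{-3})\,\omega(S)$ and, for $i\ge1$, the set $S_i$ is $(\gamma_i,M_i)$-split with the following values.*

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_i$ | $\sqrt\lambda$ | $\sigma$ | $\sigma$ | $\theta^{D-2}$ | $\kappa^{D-24}$ |
| $M_i$ | $O(1)$ | $\lambda^{-O(1)}$ | $O(1)$ | $\theta^{-O(1)}$ | $\kappa^{-O(1)}$ |

*Proof.* We remove the sets $S_i$ one after another. When a step singles out one or two colours, we treat each choice of colours separately, at the cost of a constant factor.

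We will use the following consequence of the Cauchy–Schwarz inequality.

**(∗)** *If every letter of two given colours occurs in $O(1)$ pieces of a partition, then the weights of the pieces sum to $O(\omega(S))$.*

**Step 0: thick letters.** For a letter $x$, let $F_x$ be the convex hull of the points of $S$ whose label contains $x$. Call $x$ *thick* if $F_x$ is not within distance $\tau$ of any 2-plane contained in $\{x=0\}$.

A thick letter has $\operatorname{vol}_3F_x=\Omega(\tau^3)$. These sets lie in distinct facets of $K$, whose surface area is $O(1)$. So there are $O(\tau^{-3})$ thick letters. By (W1), a letter of colour 1 labels at most $\min(|A_2(S)|,|A_3(S)|)\le\omega(S)$ points, and likewise for the other colours. Let $S_0$ consist of the points with a thick letter in their label.

For every other letter $x$, fix a 2-plane $V_x\subset\{x=0\}$ such that $F_x$ lies within $\tau$ of it. Let $\pi_x$ be the orthogonal projection onto the direction space of $V_x$. For any letter $y$, write $\nabla_xy=\pi_x\nabla y$ for the gradient of $y$ along $V_x$.

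**Step 1: tangent pairs.** Let $S_1$ consist of the remaining points $z$ whose label contains two letters $a,b$ with
$$|\nabla_ab|<\lambda\quad\text{and}\quad|\nabla_ba|<\lambda.$$

Suppose first that $\nabla b$ is within $\sqrt\lambda$ of $\pm\nabla a$. Both letters vanish at $z$, so their coefficient vectors satisfy $b=\pm a+O(\sqrt\lambda)$. Partition these points according to the position of $a$ in a grid of mesh $\sqrt\lambda$. Each $a$ occurs in one piece, each $b$ occurs in $O(1)$ pieces, and each piece lies within $O(\sqrt\lambda)$ of a hyperplane.

Otherwise, $\pi_a$ and $\pi_b$ are both within $O(\sqrt\lambda)$ of the projection onto $(\nabla a)^\perp\cap(\nabla b)^\perp$. Also, $V_a$ and $V_b$ both pass within $\tau$ of $z$. Describe a plane by its projection matrix and its point nearest the origin. The descriptions of $V_a$ and $V_b$ then differ by $O(\sqrt\lambda)$. Partition these points according to the position of $V_a$ in a grid of mesh $\sqrt\lambda$. Again each $a$ occurs in one piece and each $b$ in $O(1)$ pieces, and each piece lies within $O(\sqrt\lambda)$ of a plane.

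In both cases (∗) applies, so $S_1$ is $(\sqrt\lambda,O(1))$-split.

Steps 2 and 4 both rest on the next statement.

**Claim.** *Let $S'\subset S\setminus(S_0\cup S_1)$ and $\tau\le r<1/2$. Suppose that, for every letter of one given colour, the points of $S'$ it labels lie within distance $r$ of a union of $J\ge1$ lines. Then $S'$ is $(r,\ J\lambda^{-O(1)}\log(1/r))$-split.*

To prove it, say that the given colour is 3. Divide $S'$ into $\lambda^{-O(1)}$ classes, according to which of $|\nabla_ab|\ge\lambda$ and $|\nabla_ba|\ge\lambda$ holds, and according to the position of $(\nabla a,\nabla b,\pi_a,\pi_b)$ in a grid of mesh $\lambda/100$. Up to exchanging colours 1 and 2, a class then satisfies $|\nabla_ab|\ge\lambda/2$ for *all* letters $a,b$ of colours 1 and 2 that occur in it.

Partition the class into pieces $Z$ using the cells of Lemma 3.2. Each piece lies in a slab of width $7r$, by (a). By (b), each letter of colour 3 occurs in $O(J\log(1/r))$ pieces.

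Suppose that $a$ and $b$ both occur in a piece, possibly at different points. Then $b\le7r$ on the piece. A point of the piece labelled by $a$ is within $\tau$ of $V_a$, and therefore within $O(r/\lambda)$ of the line $V_a\cap\{b=0\}$. By (b), the pair $a,b$ occurs together in $O(\lambda^{-8}\log(1/r))$ pieces. Hence
$$\sum_Z\omega(Z)\le\Big(\sum_Z|A_3(Z)|\Big)^{1/2}\Big(\sum_Z|A_1(Z)|\,|A_2(Z)|\Big)^{1/2}=O\big(J^{1/2}\lambda^{-4}\log(1/r)\big)\,\omega(S).$$
Summing over the classes proves the Claim.

**Step 2: narrow letters.** Call $x$ *narrow* if $F_x$ lies within $\sigma$ of a line. Let $S_2$ consist of the remaining points with a narrow letter in their label. The Claim, with $J=1$ and $r=\sigma$, shows that $S_2$ is $(\sigma,\lambda^{-O(1)})$-split.

For any letter $x$ still in use, let $G_x$ be the orthogonal projection of $F_x$ onto $V_x$. This planar convex set has width at least $\sigma$, so it contains a disc of radius $\sigma/3$. Let $o_x$ be the centre of that disc. Every letter $y$ is at least $-\tau$ on $G_x$. Therefore
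$$x(o_x)=0,\qquad y(o_x)\ge\frac\sigma3\,|\nabla_xy|-\tau.\tag{3.2}$$

**Step 3: a letter nearly contains the plane of another.** Let $S_3$ consist of the remaining points whose label contains letters $a,b$ with $|\nabla_ab|<\kappa$. Since Step 1 did not remove these points, $|\nabla_ba|\ge\lambda$. By (3.2), $a(o_b)\ge\sigma\lambda/4$.

Fix $a$. Let $\Phi:\mathbb R^4\to\mathbb R^2$ be the affine orthogonal projection along $V_a$, with $\Phi(V_a)=0$. Each letter $b$ paired with $a$ in this way satisfies
$$b=n_b\cdot\Phi+O(\kappa)\quad\text{on }B(0,5)$$
for some unit vector $n_b$. Moreover $|\Phi(o_b)|\ge a(o_b)\ge\sigma\lambda/4$.

Put $u_b=\Phi(o_b)/|\Phi(o_b)|$ and $\kappa'=\kappa/(\sigma\lambda)\le\sigma$. For any two such letters $b,b'$, (3.2) gives
$$n_b\cdot u_b=O(\kappa'),\qquad n_{b'}\cdot u_b\ge-O(\kappa').$$
The first relation says that $n_b=\pm u_b^\perp+O(\kappa')$, where $\perp$ denotes rotation by a right angle.

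Suppose that $b$ and $b'$ have the same sign here. We have $u_{b'}^\perp\cdot u_b=-u_b^\perp\cdot u_{b'}$, so the second relation, applied in both orders, makes this number $O(\kappa')$. Hence $n_{b'}=\pm n_b+O(\kappa')$, and $b'=\pm b+O(\kappa')$.

The letters paired with $a$ thus form at most four groups of diameter $O(\sigma)$. Partition $S_3$ according to the position of $b$ in a grid of mesh $\sigma$. Each $b$ occurs in one piece and each $a$ in $O(1)$ pieces. Each piece lies within $O(\sigma)$ of a hyperplane. By (∗), $S_3$ is $(\sigma,O(1))$-split.

**Step 4: sharp points.** At each remaining point $z$, with label $(a,b,c)$, all six gradients $\nabla_ab,\nabla_ac,\dots$ have length at least $\kappa$. Let $\nu_b,\nu_c$ be the unit vectors along $\nabla_ab,\nabla_ac$. Call $z$ *sharp for $a$* if $|\det(\nu_b,\nu_c)|\ge\theta$, the determinant being taken in the plane $V_a$. Let $S_4$ consist of the remaining points that are sharp for one of their letters.

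Let $\bar z$ be the projection of such a point onto $V_a$. For every $z'\in G_a$,
$$\nu_b\cdot(z'-\bar z)\ge-2\tau/\kappa,\qquad\nu_c\cdot(z'-\bar z)\ge-2\tau/\kappa.$$
Fix $O(1/\theta)$ unit directions in $V_a$ that meet every arc of length $\theta$. One of them, $\nu$, lies on the shorter arc between $\nu_b$ and $\nu_c$. It is a nonnegative combination of these two vectors with coefficients at most $1/\theta$. So $\bar z$ is within $4\tau/(\kappa\theta)$ of the supporting line of $G_a$ with inner normal $\nu$.

The points that are sharp for $a$ therefore lie within $\theta^{D-2}$ of $O(1/\theta)$ lines. By the Claim, $S_4$ is $(\theta^{D-2},\theta^{-O(1)})$-split.

**Step 5: the transversal case.** Let $S_5$ consist of all the remaining points. For $z\in S_5$ with label $(a,b,c)$, let $N_z$ be the $3\times4$ matrix with rows $\nabla a,\nabla b,\nabla c$. Consider the $3\times3$ matrix
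$$N_z\,\big(o_a-z,\ \ o_b-z,\ \ o_c-z\big).$$
By (3.2), its diagonal is zero and its other entries lie in $[\kappa^2,9]$. Its determinant is the sum of two positive products of three entries, so it is at least $2\kappa^6$. Its inverse therefore has norm $O(\kappa^{-6})$.

In particular, $\ker N_z$ is spanned by a unit vector $f(z)$. The vectors $f(z),\,o_a-z,\,o_b-z,\,o_c-z$ form a basis of $\mathbb R^4$ whose inverse matrix has norm $O(\kappa^{-6})$.

Take a unit vector $u$ parallel to $V_a$ and orthogonal to $\nabla_ab$. Since $z$ is not sharp for $a$, we have $|N_zu|\le\theta$. It follows, together with the same argument for $b$ and $c$, that
$$f(z)\text{ is within }O(\theta\kappa^{-6})\text{ of the direction space of each of }V_a,\ V_b,\ V_c.\tag{3.3}$$

Divide $S_5$ into $\kappa^{-O(1)}$ classes according to the position of $(N_z,f(z),\pi_a,\pi_b,\pi_c)$ in a grid of mesh $\kappa^{20}$. Fix a class and a point $z_0$ in it. Let $e_0,e_1,e_2,e_3$ be the above basis at $z_0$. For $g\in\mathbb R^3$, write $E g=g_1e_1+g_2e_2+g_3e_3$. For $z$ in the class, rescale $f(z)$ to the vector
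$$\tilde f(z)=e_0+Eg(z),\qquad g(z)\in\mathbb R^3.$$
The rescaling factor is $1+O(\kappa^{14})$.

Let $x$ be a letter of colour $i$ occurring in the class. By (3.3) and the choice of the grid, $e_0$ and $e_i$ are both within $O(\kappa^{20})$ of the direction space of $V_x$. Hence
$$\ell_x=\{g\in\mathbb R^3:\ e_0+Eg\text{ is parallel to }V_x\}$$
is a line making an angle $O(\kappa^{14})$ with the $i$-th axis. By (3.3), every point $z$ of the class labelled by $x$ has $g(z)$ within $O(s)$ of $\ell_x$, where $s=\theta\kappa^{-12}$.

Partition the class according to the position of $g(z)$ in a grid of mesh $s$. By (3.1), the weights of the pieces sum to $O(\omega(S))$.

It remains to show that each piece is thin. Let $z,z'$ belong to the same piece, and write
$$z'-z=t\tilde f(z)+Ey,\qquad |t|=O(\kappa^{-6}).$$
The letters of each point are nonnegative at the other point. So, coordinate by coordinate,
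$$0\le N_z(z'-z)=N_zEy,$$
$$0\le N_{z'}(z-z')=-N_{z'}Ey+tN_{z'}\big(\tilde f(z')-\tilde f(z)\big).$$
Both $N_z$ and $N_{z'}$ equal $N_{z_0}+O(\kappa^{20})$, and $\tilde f(z')-\tilde f(z)=O(s)$. Therefore
$$|N_{z_0}Ey|=O\big(\kappa^{20}|y|+\kappa^{-6}s\big).$$
The inverse of $N_{z_0}E$ has norm $O(\kappa^{-6})$, so $|y|=O(\kappa^{-12}s)=O(\kappa^{D-24})$. The piece lies within this distance of a line. Summing over the classes, $S_5$ is $(\kappa^{D-24},\kappa^{-O(1)})$-split. ∎

### 3.4 Induction on the volume

*Proof of Theorem 2.1.* The flat case is Lemma 3.1. Let $v_0$ be the least nonzero volume of a simplex spanned by the given web, and let $v(S)$ denote the volume of $\operatorname{conv}S$. We prove, by induction on $|S|$, that every subweb $S$ spanning $\mathbb R^4$ satisfies
$$|S|\le\Gamma\,\big(v(S)/v_0\big)^\delta\,\omega(S),\qquad\Gamma=2^{O(\delta^{-4})}.\tag{3.4}$$

Apply Proposition 3.1 to a normalized image of $S$. Ratios of volumes are affine invariants, so every piece of $S_i$ has volume at most $C_1\gamma_i\,v(S)$, with $C_1$ absolute. Since $D\delta\ge C_0$, the table gives
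$$\sum_{i=1}^5M_i(C_1\gamma_i)^\delta=O\big(2^{-C_0/2}\big)+\lambda^{C_0-O(1)}+\theta^{C_0-O(1)}+\kappa^{C_0-O(1)}.$$
Choose $C_0$ so large that, for every $\delta$, this sum is at most $1/2$ and each $C_1\gamma_i$ is less than $1$. Every piece is then a proper subset of $S$.

By the induction hypothesis, the pieces that span $\mathbb R^4$ contain in total at most $\tfrac12\Gamma\,(v(S)/v_0)^\delta\,\omega(S)$ points. By Lemma 3.1, the flat pieces and $S_0$ together contain at most
$$\Big(6\sum_iM_i+O(\tau^{-3})\Big)\,\omega(S)=\tau^{-O(1)}\,\omega(S)$$
points. Now $\tau=2^{-3D^4}$ and $v(S)\ge v_0$. So the induction closes with $\Gamma=2^{O(\delta^{-4})}$.

Taking $\delta=(1+\log\Delta)^{-1/5}$ in (3.4) proves the theorem. ∎

## 4 Examples

We prove Theorem 1.3 by cutting small disjoint caps from a product of two polygons, following the idea of [13].

### 4.1 Polytopes

Let $k\ge2$. For $1\le t<k$, consider the rational point of the unit circle
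$$(s_t,s_t')=\Big(\frac{k^2-t^2}{k^2+t^2},\ \frac{2kt}{k^2+t^2}\Big).$$
Let $\Sigma$ consist of $-1$, $0$, $1$ and all the numbers $s_t,s_t'$. Put
$$Z=\{3i+s:\ 0\le i<k,\ s\in\Sigma\},\qquad G=\operatorname{conv}\{(x,x^2):x\in Z\}.$$

Use coordinates $(x,X,y,Y)$ on $G\times G$. For $0\le i,j<k$, define the affine function
$$h_{ij}=X-6ix+9i^2+Y-6jy+9j^2.$$
At the vertices of $G\times G$, it equals $(x-3i)^2+(y-3j)^2$. The sum of two different functions $h_{ij}$ is at least $9/2$ at every vertex, hence on all of $G\times G$. So the caps $\{h_{ij}\le2\}$ are disjoint. Define
$$P=\{z\in G\times G:\ h_{ij}(z)\ge1\text{ for all }i,j\}.$$
This polytope has at most $7k^2$ facets, and its inequalities can be written with integer coefficients of size $k^{O(1)}$. Taking $k=\lfloor\sqrt{m/7}\rfloor$, it suffices to exhibit $k^2(k-1)$ objects of each kind.

**Degenerate vertices.** Let $v$ be the vertex of $G\times G$ with $(x,y)=(3i+s_t,\,3j+s'_t)$. There are $k^2(k-1)$ such vertices. Write $x^\pm,y^\pm$ for the neighbours of $x,y$ in $Z$.

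We have $h_{ij}(v)=1$. This function increases along the edges toward $x^+$ and $y^+$, and decreases along those toward $x^-$ and $y^-$. All five constraints through $v$ are therefore irredundant, and $v$ is a degenerate vertex of $P$.

**Pairs of facets.** The hyperplane $h_{ij}=1$ cuts the quadrilateral face over $[x,x^+]\times[y^-,y]$ in an edge $e(v)$ of $P$. This edge lies on exactly three facets: the cut, and the two product facets given by $[x,x^+]$ and $[y^-,y]$. Any two of these three determine $v$. So $k^2(k-1)$ pairs are needed in Theorem 1.2(1).

**Non-quadrilateral faces.** Replace the threshold $1$ by $1+1/(32k^8)$. The values of $h_{ij}$ at the vertices of $G\times G$ have denominators at most $16k^8$. No cut now passes through such a vertex, and the caps are still disjoint, so the new polytope is simple. Each quadrilateral over $[x,x^+]\times[y,y^+]$ loses exactly its vertex $v$ and becomes a pentagon.

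### 4.2 Balls

Return to the threshold $1$. The convex function $\varphi=x^2+y^2-X-Y$ vanishes at the vertices of $G\times G$, so it is nonpositive on $P$. At the midpoint of two vertices of $P$ with different $(x,y)$, it is at most $-k^{-O(1)}$. Every facet of $P$, and every edge $e(v)$, contains such a midpoint.

Let $\varepsilon$ be a sufficiently high fixed power of $1/k$. Use the affine coordinates
$$x,\qquad y,\qquad\zeta=\varepsilon(X-Y+10k^2),\qquad w=X+Y.$$
The function
$$\psi=x^2+y^2+\zeta^2-w=\varphi+\zeta^2$$
is positive at each $v$ and negative at all the midpoints just described.

Every facet inequality has a nonzero coefficient of $w$, and its hyperplane contains a point with $\psi<0$. It is therefore the lift of the interior or the exterior of a ball in $(x,y,\zeta)$-space, with rational data of size $k^{O(1)}$. The upper edges of the two copies of $G$ give $p=2$ open balls. All other facets give closed balls of the union.

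The function $\psi$ changes sign at an interior point of $e(v)$. Arbitrarily near that point, the interior of $P$ contains points of both signs, and hence points with $\psi=0$. The point is thus the lift of a corner of $\mathcal I\setminus\mathcal U$, and this corner lies on exactly three spheres. No two of these $k^2(k-1)$ corners lie on the same pair of spheres. This completes the proof of Theorem 1.3. ∎

## Conclusion

For data of polynomial size, three extremal quantities attached to the ball covering problem in $\mathbb R^3$ have maximum $m^{3/2+o(1)}$. They are the number of circles needed to carry the corners of the uncovered region, the number of degenerate vertices of the lifted polytope, and the number of its non-quadrilateral 2-faces when it is simple.

The size of the data enters only through $\Delta$, which limits the depth of the induction. We do not know whether the exponent $3/2$ remains valid for arbitrary real coordinates. Nor do we know whether the covering test itself can be carried out in time $m^{3/2+o(1)}$.
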